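\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nS}[1]{\|#1\|_2}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\bbE{\mathbb E}\def\bbP{\mathbb P}\def\bbR{\mathbb R}
\def\A{\bm A}\def\B{\bm B}\def\C{\bm C}\def\D{\bm D}\def\F{\bm F}
\def\G{\bm G}\def\H{\bm H}\def\I{\bm I}\def\K{\bm K}\def\M{\bm M}
\def\P{\bm P}\def\Q{\bm Q}\def\R{\bm R}\def\S{\bm S}\def\T{\bm T}
\def\U{\bm U}\def\V{\bm V}\def\W{\bm W}\def\X{\bm X}\def\Z{\bm Z}
\def\f{\bm f}\def\g{\bm g}\def\x{\bm x}\def\y{\bm y}\def\z{\bm z}\def\w{\bm w}
\def\om{\overline{\bm m}}\def\bK{\bar{\bm K}_f}
\def\Sig{\bm\Sigma}\def\Om{\bm\Omega}\def\Th{\bm\Theta}
\def\mG{\mathcal G}\def\mV{\mathcal V}\def\mT{\mathcal T}\def\mB{\mathcal B}

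\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Bayes risk bounds for kernel matrix completion and extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel matrix completion uses both prior information and low rank, whereas Kronecker kernel regression uses prior information alone and has a closed form. This paper determines how much accuracy the low rank is worth. For a rank $p$ matrix whose factors are Gaussian with the kernels as covariances, no estimator based on $m$ entries can reduce the mean-square error of Kronecker kernel regression by more than a fraction $Cm/p^2$, where $C$ is universal. This holds at every entry, for all kernels, matrix sizes, sampling sets and noise levels, including zero noise. The bound remains valid with the effective degrees of freedom in place of $m$, and its order cannot be improved.
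\end{abstract}

\section{Introduction}
Matrix completion (MC) estimates a matrix from a few of its entries, usually under the assumption that its rank is low~\cite{candes}. When similarities among rows and among columns are known, they can be encoded in two kernel matrices, which also makes it possible to extrapolate to rows and columns with no observations.

There are two main ways to use the kernels. Kernel MC (KMC) keeps a factorization with $p$ columns and regularizes each factor with its kernel~\cite{zhou,bazerque}, which amounts to placing Gaussian priors on the factors. Kronecker kernel MC and extrapolation (KKMCEX) drops the rank and runs ridge regression with the product of the kernels~\cite{kkmcex}. The first requires iterating on a nonconvex problem, while the second solves one linear system. One would therefore like to know what is lost by dropping the rank.

Gim\'enez-Febrer, Pag\`es-Zamora and Giannakis~\cite{source} compared the two methods through bounds on the generalization error. They argued that KKMCEX is more reliable when observations are few, whatever the matrix size, and supported this with tests on matrices with Gaussian factors. Sharper guarantees for MC with side information have appeared since~\cite{ledent21,ledent23,yangma}. Upper bounds for particular algorithms, however, cannot tell whether some other use of the rank would do better on a given sampling set.

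A second line of work compares the models. As $p\to\infty$, the factor model tends to the Gaussian process with the Kronecker kernel~\cite{yu}, for which KKMCEX is optimal. Rates for such limits are known for a fixed dataset~\cite{trevisan}. For identity kernels, conditions for convergence in total variation are known for full and for masked Wishart matrices~\cite{bubeck,jiangli,brennan}. For random isotropic measurements, the Bayes error has been computed in high-dimensional limits~\cite{erba,xu}. Replica calculations and experiments for wide networks also suggest that kernel regression is optimal with linearly many samples, but not with quadratically many~\cite{cui}. Similarly, conditional means are known to be nearly linear for \emph{most} low-dimensional projections of a random vector~\cite{hallli}. To our knowledge, no sharp bound is available that covers arbitrary kernels and sampling sets.

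The present paper proves that, under the prior on which KMC is built, the relative improvement of \emph{any} estimator over KKMCEX is $\mathcal O(m/p^2)$, where $m$ is the number of observations. No assumption is made on the kernels, their coherence, the matrix size, the positions of the samples or the noise variance. A matching example shows that the largest possible improvement has order $\min(1,m/p^2)$. The result does not follow from convergence in total variation, which we show to hold for $m\ll p$ and to fail in general for $m\gg p$. Between $p$ and $p^2$ observations, the low rank may be detectable and yet of no use for prediction.

\section{MC with Gaussian priors}
\label{sec:model}
Let $\K_w\in\bbR^{N\times N}$ and $\K_h\in\bbR^{L\times L}$ be positive semidefinite. The unknown matrix is
\begin{equation}\label{eq:prior}
\F=p^{-1/2}\,\W\H^T
\end{equation}
where the $p$ columns of $\W$ are $\mathcal N(\bm0,\K_w)$, those of $\H$ are $\mathcal N(\bm0,\K_h)$, and all are independent. Up to scale, the test matrices in~\cite{source} have this form, with squared kernels as covariances. With $\f:=\vect(\F)$, we observe
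\begin{equation}\label{eq:obs}
\om=\S\f+\bar{\bm e},\qquad \bar{\bm e}\sim\mathcal N(\bm0,\mu\I)
\end{equation}
where $\mu\ge0$ and the noise is independent of $\F$. In MC, the $m\times NL$ matrix $\S$ selects $m$ entries. Our upper bounds hold for any fixed $\S$, and by conditioning for any $\S$ drawn independently of $\F$ and $\bar{\bm e}$.

For $\mu>0$ and invertible kernels, KMC finds the posterior mode of the factors by minimizing
\[
\nS{\om-\S\f}^2+\mu\big(\Tr(\W^T\K_w^{-1}\W)+\Tr(\H^T\K_h^{-1}\H)\big).
\]
KKMCEX only uses the covariance $\K_f=\K_h\otimes\K_w$ of $\f$. With $\bK:=\S\K_f\S^T$, it returns
\begin{equation}\label{eq:kk}
\hat\f=\K_f\S^T(\bK+\mu\I)^\dagger\om
\end{equation}
which is the best linear estimate of $\f$. Its error covariance and its effective degrees of freedom are
\begin{align}
\C_K&=\K_f-\K_f\S^T(\bK+\mu\I)^\dagger\S\K_f\label{eq:CK}\\
d&:=\Tr\big(\bK(\bK+\mu\I)^\dagger\big)\le m.\label{eq:dof}
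\end{align}
Neither depends on $p$.

It is convenient to whiten the problem. Write $\F=\K_w^{1/2}\X\K_h^{1/2}$ with $\X=p^{-1/2}\U\V^T$, where $\U$ and $\V$ are standard Gaussian matrices with columns $\bm u_k$ and $\bm v_k$. For $J\subseteq\{1,\ldots,p\}$, let $\X_J:=p^{-1/2}\sum_{k\in J}\bm u_k\bm v_k^T$. With $\ip{\A}{\B}:=\Tr(\A^T\B)$, we have $\bbE\{\ip{\M}{\X_J}^2\}=\nF{\M}^2|J|/p$.

The component of $\om$ in the null space of $\bK$ is independent noise and can be discarded. Dividing the coordinate with eigenvalue $\lambda_a>0$ by $\sqrt{\lambda_a+\mu}$ gives an equivalent observation $\y$ with identity covariance and entries
\begin{equation}\label{eq:white}
y_a=\ip{\A_a}{\X}+\eta_a,\qquad \eta_a\sim\mathcal N(0,1-\omega_a).
\end{equation}
Here the $\eta_a$ are independent, the $\A_a$ are mutually orthogonal, $\nF{\A_a}^2=\omega_a:=\lambda_a/(\lambda_a+\mu)$, and $\sum_a\omega_a=d$. Bessel's inequality gives $\sum_a\ip{\A_a}{\M}^2\le\nF{\M}^2$. Taking $\M$ of rank one shows that $\sum_a\A_a\T\A_a^T\preceq\Tr(\T)\I$ for all $\T\succeq\bm0$, and likewise for the transposes. The matrices $\D_w:=\sum_a\A_a\A_a^T$ and $\D_h:=\sum_a\A_a^T\A_a$ have trace $d$, so that
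\begin{equation}\label{eq:twostep}
\sum\nolimits_a\A_a\D_h\A_a^T\preceq d\I,\quad
\sum\nolimits_a\A_a^T\D_w\A_a\preceq d\I.
\end{equation}

\section{Bayes risk in MC}
\label{sec:risk}
In this section we compare KKMCEX with the posterior mean $\f_B:=\bbE\{\f|\om\}$, which knows $p$ and has unlimited computing power. Its error covariance $\C_B$ is a lower bound on the error matrix of every estimator. The comparison is summarized by one number.

\begin{definition}\textbf{Low-rank gain.} The low-rank gain is the smallest $\gamma\in[0,1]$ such that $\C_B\succeq(1-\gamma)\C_K$.
\end{definition}

Thus $\gamma$ is the largest fraction of the mean-square error of KKMCEX that can be removed, over all estimators and all linear functions of $\F$. Our main result is the following.

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that, for all $N$, $L$, $p$, $\K_w$, $\K_h$, $\S$ and $\mu\ge0$,
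\begin{equation}\label{eq:main}
\gamma\le C\,\frac{d}{p^2}\le C\,\frac{m}{p^2}.
\end{equation}
\end{theorem}

In particular, every estimator $\tilde\F$ satisfies at every entry, whether or not its row and column were observed,
\[
\bbE\{(\tilde\F_{i,j}-\F_{i,j})^2\}\ge
\Big(1-\frac{Cd}{p^2}\Big)\bbE\{(\hat\F_{i,j}-\F_{i,j})^2\}.
\]
Summing over entries gives the same bound on any testing set. The bound is multiplicative, so it stays informative when the kernels make the error very small. For $d\ll p^2$, it identifies the Bayes risk with the closed form~\eqref{eq:CK}.

The proof shows that the error of KKMCEX is almost uncorrelated with every function $\varphi(\y)$. Gaussian integration by parts in half of the columns expresses this correlation through derivatives of $\varphi$ with small coefficients. The other half is used to remove the derivatives. This second step is the difficult one, because there may be no noise to smooth the law of $\y$. It occupies the next two subsections.

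Below, $C$ and $c$ are positive universal constants that may change between lines, $\nS{\cdot}$ is the Euclidean or spectral norm, and $\g$ is a standard Gaussian vector. A \emph{test function} is a bounded smooth function with bounded derivatives of all orders. We freely use Gaussian concentration and the equivalence of moments of Gaussian seminorms~\cite{ledoux}.

\subsection{Gaussian sketches of a matrix family}
For a finite family $\{\B_i\}$, write $\B(\x):=\sum_ix_i\B_i$. The proof of the first lemma adapts the interpolation and contraction argument of van Handel~\cite{vanhandel}, which builds on Talagrand's treatment of ellipsoids~\cite{talagrand}.

\begin{lemma}\label{lem:chain}
If $\nF{\B(\x)}\le\nS{\x}$ for all $\x$, and $\bm\Gamma$ is a standard Gaussian matrix, then
\[
\bbE\sup_{\nS{\x}\le1}|\ip{\bm\Gamma}{\B(\x)^T\B(\x)}|\le C\,\bbE\nS{\B(\g)}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda:=\bbE\nS{\B(\g)}$, which we may assume positive, and let $\mB$ be the unit ball. Denote by $|\x|$ the Schatten 4-norm of $\B(\x)$, and set $|\x|_{\w}:=\nF{\B(\w)^T\B(\x)}$. The latter is a seminorm in each argument, and $|\x|_{\w}\le|\x||\w|$. Hence
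\[
\delta(\x,\w):=|\x-\w|_{\x}+|\x-\w|^2
\]
is convex in $\w$ and satisfies $\delta(\w,\x)\le2\delta(\x,\w)$ and
\begin{equation}\label{eq:quasi}
\delta(\x,\x')\le3\delta(\x,\w)+3\delta(\w,\x').
\end{equation}
The canonical distance $\nF{\B(\x)^T\B(\x)-\B(\w)^T\B(\w)}$ of our process is at most $2\delta(\x,\w)$, and the process vanishes at $\bm0$. By the generic chaining bound~\cite[Ch.~2]{talagrand}, it suffices to find nested partitions $\mathcal P_n$ of $\mB$ with $\log|\mathcal P_n|\le C2^n$ and
\begin{equation}\label{eq:goal}
\sup_{\x\in\mB}\sum\nolimits_{n\ge0}2^{n/2}\Delta_n(\x)\le C\Lambda
\end{equation}
where $\Delta_n(\x)$ is the $\delta$-diameter of the cell containing $\x$. Take $\mathcal P_0=\{\mB\}$. Since $\nS{\B(\x)}\le C\Lambda\nS{\x}$, we have $\Delta_0\le C\Lambda$.

We need two covering facts. By the dual Sudakov inequality~\cite[Sec.~3.3]{ledoux}, $\mB$ splits into $2^{2^n}$ sets of diameter at most $C2^{-n/2}\Lambda$ for the seminorm $\nS{\B(\cdot)}$. Next, for $\x\in\mB$ the quadratic form $|\cdot|_{\x}^2$ has trace $\bbE|\g|_{\x}^2\le C\Lambda^2$. By the entropy bound for ellipsoids~\cite[Sec.~2.5]{talagrand}, $\mB$ splits into $2^{2^n}$ sets of $|\cdot|_{\x}$-diameter at most $\epsilon_n(\x)$, where $\sum_n2^n\epsilon_n(\x)^2\le C\Lambda^2$.

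Fix $\alpha\in(0,1)$ and put $\kappa_n:=\alpha^22^{n/2}/\Lambda$. Let $\w_n(\x)$ attain
\[
k_n(\x):=\min_{\w}\ \nS{\w}^2+\kappa_n\delta(\x,\w)\in[0,1].
\]
Since $k_n(\x)-k_{n-1}(\x)\ge(\kappa_n-\kappa_{n-1})\delta(\x,\w_n(\x))$, telescoping gives $\sum_n\kappa_n\delta(\x,\w_n(\x))\le4$. Therefore
\[
r_n(\x):=\delta(\x,\w_n(\x))+2^{n/2}\epsilon_n(\x)^2/\Lambda+2^{-n}\Lambda
\]
satisfies $\sum_n2^{n/2}r_n(\x)\le C\Lambda/\alpha^2$.

Consider a set $\mT\subseteq\mB$ of $\delta$-diameter at most $\Delta$ on which $r_n\le r$. Take $\x,\x'\in\mT$ with minimizers $\w,\w'$, whose midpoint is $\bar\w$. By \eqref{eq:quasi} and convexity, $\delta(\x,\bar\w)\le3(\Delta+r)$, so
\[
\nS{\w}^2\le k_n(\x)\le\nS{\bar\w}^2+3\kappa_n(\Delta+r).
\]
The same holds for $\w'$, and the parallelogram law yields
\[
\nS{\w-\w'}^2\le\varrho^2:=12\kappa_n(\Delta+r).
\]
Thus $\w_n(\mT)$ lies in a ball of radius $\varrho$. Fix $\x_0\in\mT$ and apply both covering facts to this ball. This splits $\mT$ into at most $2^{2^{n+1}}$ parts, on each of which
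\begin{align*}
|\w-\w'|^2&\le\nS{\B(\w-\w')}\nF{\B(\w-\w')}\\
&\le C2^{-n/2}\Lambda\varrho^2\le C\alpha^2(\Delta+r)\\
|\w-\w'|_{\x_0}&\le\varrho\,\epsilon_n(\x_0)\le C\alpha(\Delta+r).
\end{align*}
Moreover, $|\w-\w'|_{\w}\le|\w-\w'|_{\x_0}+|\w-\w'||\w-\x_0|$ and $|\w-\x_0|^2\le3(\Delta+r)$. It follows that $\delta(\w,\w')\le C\alpha(\Delta+r)$, and then $\delta(\x,\x')\le C(\alpha\Delta+r)$ by \eqref{eq:quasi}.

To obtain $\mathcal P_{n+1}$, first divide each cell of $\mathcal P_n$ according to the dyadic interval that contains $r_n(\x)\in[2^{-n}\Lambda,C\Lambda/\alpha^2]$, and then split each piece as above. This gives
\[
\Delta_{n+1}(\x)\le C_1\alpha\,\Delta_n(\x)+C_1r_n(\x)
\]
with $C_1\ge1$ independent of $\alpha$. For $\alpha=1/(2C_1)$, we have $\log|\mathcal P_n|\le C2^n$, and summing the recursion proves \eqref{eq:goal}.
\end{proof}

The next lemma shows that $\mathcal O(s)$ Gaussian columns preserve the norms in a family of dimension about $s^2$, provided that no row or column direction carries too much of it.

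\begin{lemma}\label{lem:sketch}
Let $s\ge1$. Suppose that $\nF{\R(\x)}^2\le2\nS{\x}^2$ for all $\x$, that $\sum_i\nF{\R_i}^2\le2s^2$, and that $\sum_i\R_i\R_i^T$ and $\sum_i\R_i^T\R_i$ have norm at most $2s$. For each $\varepsilon>0$ there is $C_\varepsilon$ with the following property. If $q\ge C_\varepsilon s$ and $\G$ is standard Gaussian with $r\le q$ columns, then with probability at least $1-e^{-\varepsilon^2q/16}$,
\begin{equation}\label{eq:sketch}
\sup_{\nS{\x}\le1}\big|\nF{\R(\x)\G}-\sqrt r\,\nF{\R(\x)}\big|\le\varepsilon\sqrt q.
\end{equation}
\end{lemma}
\begin{proof}
We first show that $\bbE\nS{\R(\g)}\le C\sqrt s$. Let $\P_0$ project onto the eigenvectors of $\D:=\sum_i\R_i\R_i^T$ with eigenvalue at most one, and put $\G_0:=\P_0\R(\g)$. Then
\begin{align*}
\bbE\nF{\G_0^T\G_0-\bbE\G_0^T\G_0}^2
&\le2\sum\nolimits_{i,j}\nF{\R_i^T\P_0\R_j}^2\\
&=2\Tr((\P_0\D)^2)\le4s^2
\end{align*}
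and so $\bbE\nS{\G_0}^2\le4s$. The same argument applies to the columns. The remaining block has at most $2s^2$ rows and columns, and the covariance of its entries has norm at most $2$. Bandeira, Boedihardjo and van Handel~\cite{bbvh} proved that a centered $n\times n$ matrix $\Z$ with jointly Gaussian entries obeys
\[
\bbE\nS{\Z}\le C\big(\sigma+v\log^{3/2}(2n)\big)
\]
where $\sigma^2=\max(\nS{\bbE\Z\Z^T},\nS{\bbE\Z^T\Z})$ and $v^2$ is the norm of the covariance of its entries. For our block this is at most $C\sqrt s$.

Now let $\phi:=\bbE\sup_{\x}|\nF{\R(\x)\G}^2-r\nF{\R(\x)}^2|$, with suprema over the unit ball, and let $\G'$ be an independent copy of $\G$. Jensen's inequality and the independence of $\G\pm\G'$ give
\[
\phi\le2\,\bbE\sup\nolimits_{\x}|\ip{\G'}{\R(\x)^T\R(\x)\G}|.
\]
Condition on $\G$, and put $\beta:=\sup_{\x}\nF{\R(\x)\G}$. If $\beta>0$, apply Lemma~\ref{lem:chain} to $\B(\x)=\frac12[\R(\x),\ \R(\x)\G/\beta]$. An off-diagonal block of $\B(\x)^T\B(\x)$ is $\R(\x)^T\R(\x)\G/(4\beta)$, and the other blocks of $\bm\Gamma$ can be averaged out by Jensen's inequality. Hence
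\[
\phi\le C\big(\sqrt s\,\bbE\beta+\bbE\nS{\R(\g)\G}\big).
\]
We have $\bbE\beta^2\le2r+\phi$. The inequality $\bbE\nS{\M\G}\le\sqrt r\nS{\M}+\nF{\M}$~\cite[Sec.~10]{hmt} bounds the last term by $C(\sqrt{rs}+s)$. Solving for $\phi$ gives $\phi\le C(\sqrt{qs}+s)$.

The left side of \eqref{eq:sketch} has mean at most $\sqrt\phi\le\varepsilon\sqrt q/2$ when $C_\varepsilon$ is large. It is $\sqrt2$-Lipschitz in $\G$, so Gaussian concentration completes the proof.
\end{proof}

\subsection{Score function for the observations}
We now show that a fixed fraction of the columns smooths $\y$ about as well as unit-variance noise would. Set $q:=\lfloor p/25\rfloor$. Let $J$ be a set of $3q$ columns, let $\bm\eta'$ be Gaussian with a quarter of the covariance of $\bm\eta$, and put $z_a:=\ip{\A_a}{\X_J}+\eta'_a$.

\begin{lemma}\label{lem:score}
There is a universal $c_0\in(0,1)$ such that the following holds when $d\le c_0p^2$. There are an event $\mG$ determined by the columns in $J$, and a random vector $\bm\xi$ determined by these columns and $\bm\eta'$, such that $\bbP(\mG^c)\le Cd/p^2$, $\bbE\{\bm\xi\bm\xi^T\}\preceq C\I$, and
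\begin{equation}\label{eq:score}
\bbE\{1_{\mG}\nabla\varphi(\z)\}=\bbE\{\bm\xi\,\varphi(\z)\}
\end{equation}
for every test function $\varphi$.
\end{lemma}
\begin{proof}
Call an index $a$ \emph{weak} if $\omega_a\le1/2$, and \emph{strong} otherwise. For weak $a$, the variance of $\eta'_a$ is at least $1/8$. If $d\le1/2$, all indices are weak, and we take the sure event and $\xi_a=4\eta_a'/(1-\omega_a)$. Assume therefore that $d>1/2$, and put $s:=\lceil\sqrt{2d}\,\rceil$. Taking $c_0$ small ensures $q\ge p/50$ and makes $q/s$ as large as needed.

\emph{Step 1: heavy directions.} For orthogonal projectors $\P$ on $\bbR^N$ and $\Q$ on $\bbR^L$, let $\mV$ be the span of the strong $\A_a$ and of all matrices $\P\M\Q$. Let $\{\bm E_i\}$ consist of an orthonormal basis of $\mV$ together with the weak $\A_a$. Define $\D:=\sum_i\bm E_i\bm E_i^T$ and $\D':=\sum_i\bm E_i^T\bm E_i$. They do not depend on the basis, they increase with $\mV$, and
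\begin{equation}\label{eq:trace}
\Tr(\D)=\Tr(\D')\le2d+\Tr(\P)\Tr(\Q).
\end{equation}
Start from $\P=\bm0$ and $\Q=\bm0$. Whenever a unit vector $\bm u$ with $\P\bm u=\bm0$ has $\bm u^T\D\bm u>2s$, add it to the range of $\P$ and update $\mV$. Do the same for $\Q$ and $\D'$. At the first time either rank reached $s$, the trace in \eqref{eq:trace} would exceed $2s^2\ge2d+s^2$, which is impossible. So the process stops with both ranks below $s$, and with
\begin{equation}\label{eq:light}
\P^\perp\D\P^\perp\preceq2s\I,\qquad \Q^\perp\D'\Q^\perp\preceq2s\I
\end{equation}
where $\P^\perp:=\I-\P$. We call the ranges of $\P$ and $\Q$ \emph{heavy}, and their orthogonal complements \emph{light}.

Let $\{\B_i\}$ consist of an orthonormal basis of $\{\M\in\mV:\P\M\Q=\bm0\}$, followed by the matrices $\A_a-\P\A_a\Q$ for weak $a$. Put $\zeta_i=0$ in the first case and $\zeta_i=\eta'_a$ in the second, and split $\x=(\x',\x'')$ accordingly. Then $\P\B(\x)\Q=\bm0$, $\nF{\B(\x)}^2\le2\nS{\x}^2$, and
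\begin{equation}\label{eq:lower}
\nS{\x}\le\nF{\P^\perp\B(\x)}+\nF{\B(\x)\Q^\perp}+2\nS{\x''}.
\end{equation}
Define the extended observation
\[
\Z_0:=\P\X_J\Q,\qquad \z_1:=\big(\ip{\B_i}{\X_J}+\zeta_i\big)_i.
\]
Apart from the strong noise terms, which we hold fixed, $\z$ is a linear function of $(\Z_0,\z_1)$. To shift $\z$ by $\bm\theta$, add $\sum_{a\text{ strong}}\theta_a\A_a/\omega_a$ to $\X_J$, and add $\theta_a$ to each weak $\eta'_a$. This shifts $(\Z_0,\z_1)$ by a pair $(\Th,\bm\theta_1)$ that is linear in $\bm\theta$ and has norm at most $C\nS{\bm\theta}$. It therefore suffices to prove the lemma for test functions of $(\Z_0,\z_1)$. We denote their two gradients by $\nabla_0\varphi$ and $\nabla_1\varphi$. Divide $J$ into three groups of $q$ columns, with factors $(\U_j,\V_j)$, $j=1,2,3$.

\emph{Step 2: shifting $\z_1$.} Condition on everything except $\P^\perp\U_1$, $\Q^\perp\V_2$ and $\bm\zeta$. Then $\Z_0$ is fixed, and $\z_1$ is a fixed vector plus $\bm n\sim\mathcal N(\bm0,\Sig)$. The matrix $\Sig$ depends only on $\V_1$ and $\U_2$, and
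\begin{align}
\x^T\Sig\x\ge{}&\tfrac1p\nF{\P^\perp\B(\x)\V_1}^2\nonumber\\
&+\tfrac1p\nF{\U_2^T\B(\x)\Q^\perp}^2+\tfrac18\nS{\x''}^2.\label{eq:Sigma}
\end{align}
By \eqref{eq:trace} and \eqref{eq:light}, the family $\R_i:=\P^\perp\B_i\Q^\perp$ meets the assumptions of Lemma~\ref{lem:sketch}. Let $\bm\Pi$ project $\bbR^q$ onto the row space of $\Q\V_1$. It has rank below $s$ and is independent of $\Q^\perp\V_1$. Omitting the argument $\x$, we have
\[
\nF{\P^\perp\B\V_1}^2=\nF{\R\V_1\bm\Pi^\perp}^2+\nF{\P^\perp\B\Q\V_1+\R\V_1\bm\Pi}^2.
\]
Apply Lemma~\ref{lem:sketch} with $\varepsilon=1/24$ on the ranges of $\bm\Pi$ and $\bm\Pi^\perp$. Recall also that a standard Gaussian matrix with at most $s$ rows and $q$ columns has least singular value at least $\sqrt q-\sqrt s-t$, except with probability $e^{-t^2/2}$~\cite{davidson}. Outside an event of probability $Ce^{-cq}$, all unit vectors $\x$ then satisfy
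\begin{align*}
\nF{\R\V_1\bm\Pi^\perp}&\ge\sqrt q\,(\tfrac12\nF{\R}-\varepsilon)\\
\nF{\R\V_1\bm\Pi}&\le2\varepsilon\sqrt q\\
\nF{\P^\perp\B\Q\V_1}&\ge\tfrac12\sqrt q\,\nF{\P^\perp\B\Q}.
\end{align*}
Together these give
\[
\nF{\P^\perp\B}\le2q^{-1/2}\nF{\P^\perp\B\V_1}+6\varepsilon.
\]
The same argument bounds $\nF{\B\Q^\perp}$ in terms of $\U_2$. Since $12\varepsilon=1/2$, \eqref{eq:lower} and \eqref{eq:Sigma} yield $\Sig\succeq c_1\I$ for a universal $c_1>0$.

Let $\mG:=\{\Sig\succeq c_1\I\}$. Then $\bbP(\mG^c)\le Ce^{-cq}\le Cd/p^2$. For any square-integrable $\bm\rho$ that is fixed under our conditioning, Gaussian integration by parts gives
\begin{equation}\label{eq:lightibp}
\bbE\{1_{\mG}\,\bm\rho^T\nabla_1\varphi\}=\bbE\{1_{\mG}\,\bm\rho^T\Sig^{-1}\bm n\,\varphi\}
\end{equation}
where $\bbE\{1_{\mG}(\bm\rho^T\Sig^{-1}\bm n)^2\}\le C\,\bbE\nS{\bm\rho}^2$.

\emph{Step 3: shifting $\Z_0$.} This step is needed only if $\P$ and $\Q$ are both nonzero. Translating a heavy row of a factor would disturb too many entries of $\z_1$, so we use a rotation instead. Condition on everything outside the third group. In orthonormal bases adapted to $\P$ and $\Q$, split $\U_3$ into heavy rows $\U_{\mathsf h}$ and light rows $\U_{\mathsf l}$, and likewise $\V_3$. Identify $\Z_0$ and $\Th$ with their heavy blocks.

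Stack $\U_{\mathsf h}$ and $\V_{\mathsf h}$ into an $n\times q$ matrix $\Z$, where $n<2s$, and put $\T:=\Z\Z^T$. With $\ell=q-n+1$, the tail bound $\bbP(\nS{\Z^\dagger}\ge te\sqrt q/\ell)\le t^{-\ell}$ for $t\ge1$~\cite[Sec.~10]{hmt} gives
\begin{equation}\label{eq:invw}
\bbE\nS{\T^{-1}}^2\le C/q^2.
\end{equation}
Define the antisymmetric $q\times q$ matrix
\[
\Om:=\sqrt p\,\Z^\dagger\begin{bmatrix}\bm0&-\Th\\ \Th^T&\bm0\end{bmatrix}(\Z^\dagger)^T.
\]
Replace $\V_{\mathsf h}$ by $\V_{\mathsf h}e^{t\Om}$ and $\U_{\mathsf l}$ by $\U_{\mathsf l}e^{t\Om}$. The products $\U_{\mathsf l}\V_{\mathsf h}^T$ and $\U_{\mathsf h}\V_{\mathsf l}^T$ do not change, and neither does the law of $(\U_{\mathsf l},\V_{\mathsf l})$ given $\Z$. At $t=0$, the derivative of $\Z_0$ is $p^{-1/2}\U_{\mathsf h}\Om^T\V_{\mathsf h}^T=\Th$. Those of $\T$ and $\z_1$ are
\[
\dot\T=\sqrt p\begin{bmatrix}\bm0&\Th\\ \Th^T&\bm0\end{bmatrix},\qquad
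\rho_i=p^{-1/2}\ip{\R_i}{\U_{\mathsf l}\Om\V_{\mathsf l}^T}.
\]
Since $\bbE\{\rho_i^2|\Z\}=\nF{\R_i}^2\nF{\Om}^2/p$, \eqref{eq:invw} implies
\begin{equation}\label{eq:spill}
\bbE\nS{\bm\rho}^2\le Cs^2q^{-2}\nF{\Th}^2\le C\nF{\Th}^2.
\end{equation}

By rotation invariance, $\bbE\{\varphi|\Z\}$ is a function $\psi(\T)$. It is bounded, and taking $\Z=[\T^{1/2},\bm0]$ shows that it is smooth on $\T\succ\bm0$. Differentiating along the above path gives
\[
\ip{\nabla\psi(\T)}{\dot\T}=\bbE\{\ip{\Th}{\nabla_0\varphi}+\bm\rho^T\nabla_1\varphi\,|\,\Z\}.
\]
The Wishart density of $\T$ is proportional to $\det(\T)^\nu e^{-\Tr(\T)/2}$, with $\nu=(q-n-1)/2>2$. It vanishes on the boundary of the cone, as does its gradient. The direction $\dot\T$ is deterministic and has zero trace. Integrating by parts along it gives
\[
\bbE\ip{\nabla\psi(\T)}{\dot\T}=\bbE\{\chi\,\psi(\T)\},\qquad \chi:=-\nu\Tr(\T^{-1}\dot\T).
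\]
A second integration by parts and \eqref{eq:invw} give
\[
\bbE\chi^2=\nu\,\bbE\Tr((\T^{-1}\dot\T)^2)\le C\nF{\Th}^2.
\]

The event $\mG$ does not involve the third group, while $\bm\rho$ involves only that group. We may therefore multiply by $1_{\mG}$ and use \eqref{eq:lightibp} to obtain
\begin{multline*}
\bbE\{1_{\mG}(\ip{\Th}{\nabla_0\varphi}+\bm\theta_1^T\nabla_1\varphi)\}\\
=\bbE\{1_{\mG}(\chi+(\bm\theta_1-\bm\rho)^T\Sig^{-1}\bm n)\,\varphi\}.
\end{multline*}
The factor multiplying $\varphi$ is linear in $\bm\theta$, so it defines $\bm\theta^T\bm\xi$. By the bounds above, its second moment is at most $C\nS{\bm\theta}^2$.
\end{proof}

\subsection{Low-rank gain for arbitrary sampling}
Split the columns into two halves, of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let $I$ be either half, and put $\tau:=|I|/p$. For a linear variable $e=\ip{\M}{\X}+\bm b^T\bm\eta$, define
\[
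e_I:=\ip{\M}{\X_I}+\tau\bm b^T\bm\eta.
\]
The two variables $e_I$ add up to $e$, and both $\nL{e_I}$ and $\nF{\M}$ are at most $\nL{e}$. The next lemma is an approximate Stein identity whose error involves no derivatives of $\varphi$. It combines iterated integration by parts, as in~\cite{nourdin}, with the classical idea of taking the score of a sum from one summand~\cite{stam}.

\begin{lemma}\label{lem:stein}
If $d\le c_0p^2$, there is an event $\mG_I$ determined by the columns outside $I$, with $\bbP(\mG_I^c)\le Cd/p^2$, such that for every linear variable $e$ and every test function $\varphi$,
\begin{multline}\label{eq:stein}
\Big|\bbE\Big\{1_{\mG_I}\Big(e_I\varphi(\y)-\tau\sum\nolimits_a\bbE\{ey_a\}\,\partial_a\varphi(\y)\Big)\Big\}\Big|\\
\le C\,\frac{\sqrt d}{p}\,\nF{\M}\nL{\varphi(\y)}.
\end{multline}
\end{lemma}
\begin{proof}
Choose four disjoint sets of $3q$ columns outside $I$, and write $\bm\eta$ as a sum of four independent copies of $\b m\eta'$. Lemma~\ref{lem:score} provides independent pairs $(\mG_j,\bm\xi_j)$, $j=1,\ldots,4$. Put $\mG_I:=\bigcap_j\mG_j$ and $\bbE'\{\cdot\}:=\bbE\{1_{\mG_I}\cdot\}$.

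The event $\mG_I$ is independent of $\bm\eta$ and of the columns in $I$. Integrating by parts in both $\bm u_k$ and $\bm v_k$, for each $k\in I$, gives
\begin{align}
\bbE'\{\ip{\M}{\X_I}\varphi\}={}&\tau\sum\nolimits_a\ip{\M}{\A_a}\bbE'\{\partial_a\varphi\}\nonumber\\
&+\frac1p\sum\nolimits_{a,b}\bbE'\{\ip{\M_{ab}}{\X_I}\partial_{ab}\varphi\}\label{eq:ibp}
\end{align}
where $\M_{ab}:=\A_b\M^T\A_a$. Also, $\bbE'\{\eta_a\varphi\}=(1-\omega_a)\bbE'\{\partial_a\varphi\}$ and $\bbE\{ey_a\}=\ip{\M}{\A_a}+(1-\omega_a)b_a$. Hence the expectation in \eqref{eq:stein} equals the second line of \eqref{eq:ibp}. Applying \eqref{eq:ibp} to each of its terms turns it into
\begin{equation}\label{eq:tensors}
\bbE'\ip{\mT^{(3)}}{\nabla^3\varphi}+\bbE'\ip{\mT^{(4)}}{\nabla^4\varphi}
\end{equation}
where
\[
\mT^{(3)}_{abi}=\frac\tau p\ip{\M_{ab}}{\A_i},\quad
\mT^{(4)}_{abij}=\frac1{p^2}\ip{\A_j\M_{ab}^T\A_i}{\X_I}.
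\]
Since $\ip{\M_{ab}}{\A_i}=\ip{\A_b}{\A_i\A_a^T\M}$, Bessel's inequality in $b$ and \eqref{eq:twostep} give
\[
\nF{\mT^{(3)}}^2\le\frac1{p^2}\sum\nolimits_{a,i}\nF{\A_i\A_a^T\M}^2\le\frac d{p^2}\nF{\M}^2.
\]
Using \eqref{eq:twostep} on both sides of $\M$,
\begin{align*}
\bbE\nF{\mT^{(4)}}^2&\le\frac1{p^4}\sum\nolimits_{a,b,i,j}\nF{\A_j\A_a^T\M\A_b^T\A_i}^2\\
&\le\frac{d^2}{p^4}\nF{\M}^2\le\frac d{p^2}\nF{\M}^2.
\end{align*}
Both tensors depend only on the columns in $I$. We can thus remove one derivative with each set of columns, by using \eqref{eq:score} conditionally on all other variables. Then \eqref{eq:tensors} becomes the expectation of $\varphi(\y)$ times
\[
1_{\mG_4}\ip{\mT^{(3)}}{\bm\xi_1\otimes\bm\xi_2\otimes\bm\xi_3}+\ip{\mT^{(4)}}{\bm\xi_1\otimes\cdots\otimes\bm\xi_4}.
\]
The $\bm\xi_j$ are independent of each other and of the tensors, and $\bbE\{\bm\xi_j\bm\xi_j^T\}\preceq C\I$. So this factor has second moment at most $Cd\nF{\M}^2/p^2$, and the Cauchy--Schwarz inequality concludes.
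\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\gamma\le1$, we may assume $d\le c_0p^2$. Fix $\bm c\in\bbR^{NL}$ and let $e:=\bm c^T(\f-\hat\f)$. This is a linear variable with $\bbE\{e\y\}=\bm0$, and
\[
\bm c^T\C_K\bm c=\nL{e}^2,\qquad \bm c^T(\C_K-\C_B)\bm c=\nL{\bbE\{e|\y\}}^2.
\]
Lemma~\ref{lem:stein} bounds $\bbE\{1_{\mG_I}e_I\varphi(\y)\}$. As $e_I$ is independent of $\mG_I$,
\[
|\bbE\{1_{\mG_I^c}e_I\varphi(\y)\}|\le\bbP(\mG_I^c)^{1/2}\nL{e}\nL{\varphi(\y)}.
\]
Adding these bounds for both halves gives
\[
|\bbE\{e\,\varphi(\y)\}|\le C\frac{\sqrt d}p\nL{e}\nL{\varphi(\y)}.
\]
Test functions are dense in $L^2$ of the law of $\y$. Therefore $\nL{\bbE\{e|\y\}}^2\le Cd\nL{e}^2/p^2$, which is \eqref{eq:main}.
\end{proof}

Theorem~\ref{th:main} also shows that departing from KKMCEX is costly. Any estimator $\tilde\f$ has risk $\Tr(\C_B)+\bbE\nS{\tilde\f-\f_B}^2$, while $\bbE\nS{\hat\f-\f_B}^2\le\gamma\Tr(\C_K)$. Consequently,
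\[
\bbE\nS{\tilde\f-\f}^2\ge(1-2\gamma)\Tr(\C_K)+\tfrac12\bbE\nS{\tilde\f-\hat\f}^2.
\]
For $d\ll p^2$, KMC or any other algorithm can thus be nearly optimal only by nearly reproducing \eqref{eq:kk}.

The same lemma tells us when the rank cannot even be detected. Chatterjee and Meckes~\cite{chatterjee} proved a bound of similar form, in Wasserstein distance, for projections of a random orthogonal matrix.

\begin{theorem}\label{th:tv}
The total variation distance between the law of $\om$ and $\mathcal N(\bm0,\bK+\mu\I)$ is at most $Cd/p$.
\end{theorem}
\begin{proof}
Again we may assume $d\le c_0p^2$. Let $h$ be a test function with $|h|\le1$, let $h_0:=h-\bbE h(\g)$, and define
\[
\psi(\y):=\int_0^\infty\bbE\,h_0\big(e^{-t}\y+\sqrt{1-e^{-2t}}\,\g\big)\,dt
\]
with the expectation taken over $\g$. This solves the Stein equation $\y^T\nabla\psi-\Delta\psi=h_0$. Its partial derivatives are test functions, and $\nS{\nabla\psi}\le\int_0^\infty(e^{2t}-1)^{-1/2}dt=\pi/2$.

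Let $\y_I$ have entries $(y_a)_I$, and put $\Xi_I:=\y_I^T\nabla\psi-\tau\Delta\psi$. The two variables $\Xi_I$ add up to $h_0(\y)$. Use Lemma~\ref{lem:stein} with $e=y_a$ and $\varphi=\partial_a\psi$, and sum over $a$. This gives
\[
|\bbE\{1_{\mG_I}\Xi_I\}|\le C\frac{\sqrt d}p\sum\nolimits_a\sqrt{\omega_a}\,\nL{\partial_a\psi(\y)}\le C\frac dp.
\]
On $\mG_I^c$, write $\Xi_I=(\y_I-\tau\y)^T\nabla\psi+\tau h_0$. The noise cancels in $\y_I-\tau\y$, so $\bbE\nS{\y_I-\tau\y}^2\le d$. This event therefore contributes at most $C\sqrt{d\,\bbP(\mG_I^c)}+2\bbP(\mG_I^c)\le Cd/p$. Taking the supremum over $h$ completes the proof.
\end{proof}

\subsection{Low-rank gain for spread-out sampling}
Theorem~\ref{th:main} has to cover observations that crowd into a small submatrix. When they are spread out, KKMCEX remains optimal for longer. Define $t:=1+\max(\nS{\D_w},\nS{\D_h})$. For identity kernels and $\mu=0$, $t-1$ is the largest number of observed entries in a row or column.

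\begin{theorem}\label{th:spread}
There is a universal $C$ such that $\gamma\le Ct^2/p^2$ whenever $p\ge Ct\log(2m)$.
\end{theorem}
\begin{proof}
We first find a substitute for Lemma~\ref{lem:score}. Let $J$ have $q$ columns, and condition on $\V$. Then $\z$ is centered Gaussian with covariance $\Sig\succeq p^{-1}\sum_{k\in J}\Z_k$, where
\[
\Z_k:=(\bm v_k^T\A_a^T\A_b\bm v_k)_{a,b}+\diag(1-\omega_a)\succeq\bm0.
\]
We have $\bbE\Z_k=\I$ and
\[
\bbE\nS{(\Z_k-\I)\x}^2\le2\sum\nolimits_a\nF{\A_a^T\A(\x)}^2\le2\nS{\D_w}\nS{\x}^2.
\]
Hence $\bbE\Z_k^2\preceq2t\I$, and $\bbE e^{-\theta\Z_k}\preceq e^{-\theta+t\theta^2}\I$ for $\theta\ge0$. The matrix Laplace transform bound~\cite{tropp} with $\theta=1/(4t)$ shows that $\mG:=\{\sum_k\Z_k\succeq q\I/2\}$ fails with probability at most
\[
me^{-q/(16t)}\le e^{-q/(32t)}\le Ct^2/p^2.
\]
Then \eqref{eq:score} holds with $\bm\xi=1_{\mG}\Sig^{-1}\z$, and $\bbE\{\bm\xi\bm\xi^T\}\preceq C\I$.

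Now follow the proof of Lemma~\ref{lem:stein}, but stop after the first use of \eqref{eq:ibp}. The coefficients of $\partial_{ab}\varphi$ have total second moment at most
\[
p^{-2}\Tr(\M^T\D_w\M\D_h)\le t^2p^{-2}\nF{\M}^2.
\]
Removing the two derivatives with two sets of columns gives \eqref{eq:stein} with $t$ in place of $\sqrt d$. The rest is as in the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Tightness examples}
\label{sec:examples}
This section checks the bounds on examples that can be computed exactly. We take identity kernels and $\mu=0$, so that $d=m$. At an unobserved entry, KKMCEX returns zero and has unit mean-square error.

\begin{theorem}\label{th:lower}
Suppose that all but one of the entries of a $(k+1)\times(k+1)$ submatrix are observed. Then
\begin{equation}\label{eq:lowerbound}
\gamma\ge\frac{k^2}{(k+p+1)^2}
\end{equation}
and $\gamma=1$ if $k\ge p$. Consequently, for all $m\ge3$ and $p\ge1$, the supremum of $\gamma$ over matrix sizes, kernels, noise levels and sampling sets of size $m$ satisfies
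\begin{equation}\label{eq:sharp}
c\min(1,m/p^2)\le\sup\gamma\le C\min(1,m/p^2).
\end{equation}
\end{theorem}
\begin{proof}
Index the submatrix from $0$ to $k$, with $(0,0)$ missing, and let $\w_i,\bm h_j\in\bbR^p$ be the rows of the factors. Put $\T_w:=\sum_{i=1}^k\w_i\w_i^T$ and $\T_h:=\sum_{j=1}^k\bm h_j\bm h_j^T$. The statistic
\[
Y:=p^{3/2}\sum\nolimits_{i,j=1}^k\F_{0,j}\F_{i,j}\F_{i,0}=\w_0^T\T_h\T_w\bm h_0
\]
uses observed entries only. Both Wishart matrices have mean $k\I$, and their squares have mean $k(k+p+1)\I$. Thus
\[
\bbE\{Y\F_{0,0}\}=k^2\sqrt p,\qquad \bbE Y^2=pk^2(k+p+1)^2.
\]
Regressing $\F_{0,0}$ on $Y$ proves \eqref{eq:lowerbound}. If $k\ge p$, every minor of order $p+1$ through $(0,0)$ vanishes, and the cofactor of $\F_{0,0}$ is nonzero almost surely. The missing entry is then recovered exactly.

For \eqref{eq:sharp}, take the largest $k$ with $k^2+2k\le m$, so that $k^2\ge m/7$, and place the remaining observations outside the submatrix. The upper bound is Theorem~\ref{th:main}.
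\end{proof}

Hence $p^2+2p$ observations can make the rank decisive, while $o(p^2)$ observations never make it useful. The submatrix example has $t=k+2$, so the order in Theorem~\ref{th:spread} is also attained.

Next, observe $m$ entries of a single row. Then $\nS{\om}^2/m$ is the product of independent variables $\chi^2_p/p$ and $\chi^2_m/m$, whereas the Gaussian model has the second factor only. Their fluctuations have orders $p^{-1/2}$ and $m^{-1/2}$, so the total variation distance tends to one as $m/p\to\infty$. The range $d\ll p$ in Theorem~\ref{th:tv} therefore cannot be extended, although KKMCEX stays optimal throughout $d\ll p^2$.

Finally, the measurements in Theorem~\ref{th:main} must not depend on the data. Once $\F_{0,j}$ and $\F_{i,0}$ are known, $Y$ is a single linear measurement of $\F$. Thus $2k+1$ adaptive linear measurements attain \eqref{eq:lowerbound}, and $\mathcal O(p)$ of them give a constant gain.

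\begin{thebibliography}{99}
\footnotesize
\bibitem{candes} E.~J. Cand\`es and B.~Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.
\bibitem{zhou} T.~Zhou, H.~Shan, A.~Banerjee, and G.~Sapiro, ``Kernelized probabilistic matrix factorization: Exploiting graphs and side information,'' in \emph{Proc. SIAM Int. Conf. Data Mining}, 2012.
\bibitem{bazerque} J.~A. Bazerque and G.~B. Giannakis, ``Nonparametric basis pursuit via sparse kernel-based learning,'' \emph{IEEE Signal Process. Mag.}, vol.~30, 2013.
\bibitem{kkmcex} P.~Gim\'enez-Febrer, A.~Pag\`es-Zamora, and G.~B. Giannakis, ``Matrix completion and extrapolation via kernel regression,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{source} P.~Gim\'enez-Febrer, A.~Pag\`es-Zamora, and G.~B. Giannakis, ``Generalization error bounds for kernel matrix completion and extrapolation,'' arXiv:1906.08770, 2019.
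\bibitem{ledent21} A.~Ledent, R.~Alves, Y.~Lei, and M.~Kloft, ``Fine-grained generalization analysis of inductive matrix completion,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ledent23} A.~Ledent, R.~Alves, Y.~Lei, Y.~Guermeur, and M.~Kloft, ``Generalization bounds for inductive matrix completion in low-noise settings,'' in \emph{Proc. AAAI}, 2023.
\bibitem{yangma} Y.~Yang and C.~Ma, ``Sample-efficient inductive matrix completion with noise and inexact side-information,'' arXiv:2605.17189, 2026.
\bibitem{yu} K.~Yu, W.~Chu, S.~Yu, V.~Tresp, and Z.~Xu, ``Stochastic relational models for discriminative link prediction,'' in \emph{Proc. NIPS}, 2006.
\bibitem{trevisan} D.~Trevisan, ``Wide deep neural networks with Gaussian weights are very close to Gaussian processes,'' arXiv:2312.11737, 2023.
\bibitem{bubeck} S.~Bubeck, J.~Ding, R.~Eldan, and M.~Z. R\'acz, ``Testing for high-dimensional geometry in random graphs,'' \emph{Random Struct. Algorithms}, vol.~49, 2016.
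\bibitem{jiangli} T.~Jiang and D.~Li, ``Approximation of rectangular beta-Laguerre ensembles and large deviations,'' \emph{J. Theoret. Probab.}, vol.~28, 2015.
\bibitem{brennan} M.~Brennan, G.~Bresler, and B.~Huang, ``De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions,'' arXiv:2103.14011, 2021.
\bibitem{erba} V.~Erba, E.~Troiani, L.~Biggio, A.~Maillard, and L.~Zdeborov\'a, ``Bilinear sequence regression: A model for learning from long sequences of high-dimensional tokens,'' \emph{Phys. Rev. X}, vol.~15, 2025.
\bibitem{xu} Y.~Xu, A.~Maillard, L.~Zdeborov\'a, and F.~Krzakala, ``Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications,'' in \emph{Proc. COLT}, 2025.
\bibitem{cui} H.~Cui, F.~Krzakala, and L.~Zdeborov\'a, ``Bayes-optimal learning of deep random networks of extensive-width,'' in \emph{Proc. ICML}, 2023.
\bibitem{hallli} P.~Hall and K.-C. Li, ``On almost linearity of low dimensional projections from high dimensional data,'' \emph{Ann. Statist.}, vol.~21, 1993.
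\bibitem{ledoux} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{vanhandel} R.~van Handel, ``Chaining, interpolation and convexity II: The contraction principle,'' \emph{Ann. Probab.}, vol.~46, 2018.
\bibitem{talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{bbvh} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, 2023.
\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, 2011.
\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.
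\bibitem{nourdin} I.~Nourdin and G.~Peccati, \emph{Normal Approximations with Malliavin Calculus}. Cambridge Univ. Press, 2012.
\bibitem{stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inform. Control}, vol.~2, 1959.
\bibitem{chatterjee} S.~Chatterjee and E.~Meckes, ``Multivariate normal approximation using exchangeable pairs,'' \emph{ALEA}, vol.~4, 2008.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\end{thebibliography}
\end{document}
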